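# Sharp Recovery of Heterogeneous News Reaction: Exact Stability and Minimax Constants for Impact-Curve Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population whose news sensitivities have law $Q$ on $[0,\bar\eta]$ generates the impact curve $A_Q(z)=\mathbb E_Q[g(\eta z)]$. Ishbulatov (2026) proved that the exact curve determines $Q$, and left open the optimal rate of recovery from data. We find the rate and its exact constant.

For a class of response functions containing $g=\tanh$, the largest Wasserstein-1 distance between two populations whose curves agree within $\varepsilon$ is asymptotic to $\pi\bar\eta\kappa_*/\log(1/\varepsilon)$. The minimax risk from $n$ news events is asymptotic to $\pi\bar\eta\kappa_*/\log n$. Here $\kappa_*$ is given by an elliptic integral in the endpoints of the observed range of news magnitudes. The infimum of the risk constant over bounded designs is $\pi^2\bar\eta/4$.

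For every admissible response function we also give two-sided bounds in terms of its Taylor coefficients. These yield a necessary and sufficient condition for local identification.

**Source paper.** S. Ishbulatov, *Reliability and Identifiability in Persona-Trained Monte Carlo* (arXiv:2607.04627), cited below as [I].

## 1 Introduction

In Persona-Trained Monte Carlo, an agent with sensitivity $\eta\in[0,\bar\eta]$ responds to news of size $z$ with order flow $g(\eta z)$. The function $g(x)=\sum_j b_jx^{2j+1}$ is known. The main theorem of [I] is its Theorem 5, whose part (ii) says that if no $b_j$ vanishes, the curve $A_Q$ near zero determines $Q$. That statement requires the curve without error. Open problem (4) of [I] asks for the optimal nonparametric rate, and whether the novelty dimension of the design can improve it. We organize the answer around three questions.

*First, how much of $Q$ does an approximate curve determine?* Suppose the curve is known on $[z_-,z_+]$. Let $r$ be the Taylor radius of $g$, and put $\alpha=\bar\eta z_-/r$ and $\beta=\bar\eta z_+/r$. Define

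$$
P(x)=(1-x^2)(1+\alpha^2x^2)(1+\beta^2x^2),\qquad I=\int_0^{1/\beta}\frac{dy}{\sqrt{P(iy)}},
$$

$$
\kappa(\zeta)=I\,|P(\zeta)|^{1/2}\quad(\zeta\in\mathbb C),\qquad \kappa_*=\max_{0\le x\le1}\kappa(x).
$$

For $\tanh$, $\arctan$ and related responses, and for $\alpha\le1$, Theorem 1 gives

$$
\sup\Big\{W_1(Q,Q'):\ \sup_{[z_-,z_+]}|A_Q-A_{Q'}|\le\varepsilon\Big\}\sim\frac{\pi\bar\eta\kappa_*}{\log(1/\varepsilon)} .
$$

The condition $\alpha\le1$ is implied by the design assumption (R3) of [I].

*Second, how well can $Q$ be estimated from $n$ events?* Theorem 2 shows that the minimax $W_1$ risk is asymptotic to $\pi\bar\eta\kappa_*/\log n$. It is attained by smoothing and then rearranging the least-squares fit. Corollary 2.1 shows that no bounded design improves the rate.

*Third, which hypotheses does identification need?* Theorem 3 bounds the recovery error from both sides for every response function admitted in [I]. It contains Theorem 5(ii) of [I], and shows that local identification holds exactly when $\sum_{j\ge1:\,b_j\ne0}1/j=\infty$. Proposition 1 shows that the whole curve identifies $Q$ with no condition on the coefficients or the support.

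**What is and is not proved.**

- (a) *Exact constants* are proved under assumption (H) below when $\alpha\le1$. When $\alpha>1$ we obtain the exact order, with upper and lower constants that may differ.
- (b) *Without (H)*, the upper and lower bounds match up to constant factors and a fixed power of the noise level.
- (c) *The response function and the scale of the curve are known.* Proposition 1 and Corollary 5.1 of [I] describe what is lost otherwise.

**Positioning.** Logarithmic rates are expected for smooth mixtures, as [I] notes. The main contribution here is the pair of exact asymptotics in Theorems 1 and 2. We know of no earlier exact minimax constant for Wasserstein recovery of a nonparametric mixing distribution. The tools are classical and are credited where used. Sufficiency of the condition $\sum1/j=\infty$ is Remark 6 of [I], and Proposition 1 is a standard Mellin-transform argument.

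## 2 Related work

**Random coefficients.** Identification through moments goes back at least to Beran and Hall (1992). Fox, Kim, Ryan and Bajari (2012) use it for the mixed logit model, a close relative of the case $g=\tanh$. Mellin methods for scale mixtures are developed by Belomestny and Goldenshluger (2020).

**Severely ill-posed estimation.** Logarithmic deconvolution rates appear in Fan (1991) and, for Wasserstein loss, in Dedecker and Michel (2013) and Nguyen (2013). These results give orders of magnitude. Exact constants are known for pointwise or Hilbert-space losses over smoothness classes (Roueff and Rydén, 2005; Butucea and Tsybakov, 2008; Wang, Gao and Yang, 2026). Our class consists of all probability measures on an interval, and our loss is an $L^1$ distance between distribution functions. Relating risk to a modulus of continuity follows Donoho and Liu (1991).

**Moments and analytic continuation.** Kong and Valiant (2017), Musco et al. (2024) and Slipantschuk et al. (2026) bound $W_1$ through finitely many noisy moments or Fourier coefficients. Chapman et al. (2026) obtain such Fourier data by contour integration in a spectral problem. The use of the maximum principle to quantify noisy analytic continuation is reviewed by Trefethen (2020). Our lower bound shows that, for impact curves, the frequency cutoff this principle supplies cannot be improved.

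## 3 Formal setup

### 3.1 Assumptions on the response function

The first assumption is that of [I].

- **(G1)** $g$ is odd, bounded and $C^2$, with $g'(0)>0$ and $g''<0$ on $(0,\infty)$. For some $r\in(0,\infty]$, $g(x)=\sum_{j\ge0}b_jx^{2j+1}$ on $|x|<r$.
- **(H)** *(Continuation to a slit plane.)* The radius $r$ is finite and no $b_j$ vanishes. With $a_j=(-1)^jb_jr^{2j+1}$, both series $\Gamma_\pm(w)=\sum_ja_j^{\pm1}w^j$ converge near $0$ and extend holomorphically to $\mathbb C\setminus[1,\infty)$. Moreover $g(x)=(x/r)\Gamma_+(-x^2/r^2)$ on $\mathbb R$.

Appendix A verifies (H) for $\tanh x$, $\arctan x$ and $x/\sqrt{1+x^2}$.

### 3.2 The modulus and the risk

Let $\mathcal Q$ be the set of all probability measures on $[0,\bar\eta]$. Fix $Z=[z_-,z_+]$ with $0\le z_-<z_+<\infty$, and write $\|\cdot\|_Z$ for the supremum norm on $Z$. Negative shocks are covered by oddness. The *modulus of identification* is

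$$
\omega(\varepsilon)=\sup\{W_1(Q,Q'):Q,Q'\in\mathcal Q,\ \|A_Q-A_{Q'}\|_Z\le\varepsilon\}.
$$

The sampling model is the event study of [I], without a parametric family.

- **(D)** The pairs $(z_i,Y_i)$, $i\le n$, are i.i.d. The fixed law $\lambda$ of $z_i$ is carried by $Z$ and dominates a positive multiple of Lebesgue measure on $Z$. Also $\mathbb E[Y_i\mid z_i]=A_Q(z_i)$ and $|Y_i|\le C_Y$, where $C_Y>\sup|g|$ is fixed.

The *minimax risk* is $R_n=\inf_{\widehat Q}\sup\mathbb E\,W_1(\widehat Q,Q)$. The supremum runs over $Q\in\mathcal Q$ and the conditional laws of $Y$ allowed by (D).

In proofs we rescale to $\bar\eta=1$, and under (H) also to $r=1$, so that $Z=[\alpha,\beta]$. We write $L=\log(1/\varepsilon)$. For $\sigma=Q-Q'$ we put $A_\sigma=A_Q-A_{Q'}$ and $m_k=\int\eta^k\,d\sigma$. The norm of a measure is its total variation. Constants $c,C$ never depend on $\varepsilon$, $n$ or the measures $Q,Q'$.

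## 4 Stability: the exact modulus of identification

### 4.1 Three classical tools

Let $S_Q(x)=Q((|x|,1])$ on $[-1,1]$, extended with period $2$. Write $\|\cdot\|_1$ for the norm of $L^1[0,1]$, so that $W_1(Q,Q')=\|S_Q-S_{Q'}\|_1$. Put

$$
s_Q(t)=\int_0^1S_Q(x)\cos(tx)\,dx=\int\frac{\sin t\eta}{t}\,Q(d\eta).
$$

The Favard sum of $S_Q$ is

$$
S_{Q,N}(x)=s_Q(0)+2\sum_{k=1}^{N-1}q_k\,s_Q(\pi k)\cos(\pi kx),\qquad q_k=\frac{\pi k}{2N}\cot\frac{\pi k}{2N}.
$$

**Lemma 1 (Favard smoothing).** *For every $Q\in\mathcal Q$ and $N\ge1$, $\ \|S_Q-S_{Q,N}\|_1\le1/(2N)$.*

*Proof.* Set $q_k=0$ for $k\ge N$, and let $K(x)=\sum_{k\ge1}(1-q_k)\sin(\pi kx)/(\pi k)$. Favard's theorem on the best $L^1$ approximation of the sawtooth, rescaled to period $2$, states that $\int_{-1}^1|K|=1/(2N)$ (Favard, 1937; DeVore and Lorentz, 1993, Ch. 7).

Comparing Fourier coefficients gives $S_Q-S_{Q,N}=K*dS_Q$. The variation of $S_Q$ over a period is at most $2$. So this even function has norm at most $1/N$ in $L^1[-1,1]$. ∎

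On the Riemann sphere, define

$$
X=[-1,1],\qquad X_\rho=\{\zeta:\operatorname{dist}(\zeta,X)\le\rho\},\qquad \Pi=\{\pm i/z:z\in[\alpha,\beta]\}.
$$

**Lemma 2 (The condenser potential).** *There is a continuous even function $U$ on the sphere that equals $0$ on $X$, equals $1$ on $\Pi$, and is harmonic with $0<U<1$ elsewhere. It satisfies:*

1. *For small $\rho>0$, $\ U\ge\rho/\kappa_\rho$ on $\partial X_\rho$. Here $\kappa_\rho=\max_{X_\rho}\kappa$, which tends to $\kappa_*$ as $\rho\to0$.*
2. *$U(x+iy)=|y|\,(1/\kappa(x)+O(|y|))$, uniformly for $x$ in compact subsets of $(-1,1)$.*

*Proof.* On the first quadrant set $\Phi(\zeta)=I^{-1}\int_0^\zeta P(\xi)^{-1/2}d\xi$. The substitution $u=\xi^2$ gives

$$
\Phi(\zeta)=\frac1{2I}\int_0^{\zeta^2}\frac{du}{\sqrt{u(1-u)(1+\alpha^2u)(1+\beta^2u)}} .
$$

By the Schwarz–Christoffel formula, $\Phi$ maps the quadrant conformally onto a rectangle. The height is $1$, by the definition of $I$. The segment $[0,1]$ goes to the bottom side, and $i[1/\beta,1/\alpha]$ goes to the top. The rest of the boundary goes to the vertical sides.

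Let $U=\operatorname{Im}\Phi$, extended evenly across both axes. Schwarz reflection makes $U$ harmonic across the preimages of the vertical sides. If $\alpha>0$, the point $\infty$ is removable because $U$ is bounded.

(1) By symmetry and continuity, take $\zeta\in\partial X_\rho$ in the open quadrant. The preimage of the vertical segment below $\Phi(\zeta)$ is a curve from $X$ to $\zeta$, along which $dU=|d\xi|/\kappa(\xi)$. The part of this curve before it first meets $\partial X_\rho$ has length at least $\rho$, and $\kappa\le\kappa_\rho$ there.

(2) Near $(-1,1)$ the function $\Phi$ is holomorphic, odd and real on the real axis. There $U=|\operatorname{Im}\Phi|$ and $\Phi'(x)=1/\kappa(x)$. ∎

We use the two-constants theorem in the following form. Let $V$ be $U$ or $1-U$, let $0<v<1$, and let $f$ be holomorphic on $\{V<1\}$. If $|f|\le m$ on $\{V=0\}$ and $|f|\le M$ on $\{V=v\}$, then

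$$
|f|\le m^{1-V/v}M^{V/v}\quad\text{on }\{V\le v\}. \tag{1}
$$

This is the maximum principle for $\log|f|$ on $\{0<V<v\}$.

The last tool is a case of Hadamard's multiplication theorem.

**Lemma 3 (Coefficient multipliers).** *Assume (H). Let $f$ be odd and holomorphic on an open convex set $O=-O$. For $\zeta\in O$, choose $\rho>0$ with $\zeta X_\rho\subset O$ and put*

$$
M_\pm f(\zeta)=\frac1{2\pi i}\oint_{\partial X_\rho}f(s\zeta)\,\Gamma_\pm(s^{-2})\,\frac{ds}{s^2}. \tag{2}
$$

*Then $M_\pm f$ does not depend on $\rho$ and is holomorphic on $O$. Its Taylor series is that of $f$, with the coefficient of $\zeta^{2j+1}$ multiplied by $a_j^{\pm1}$.*

*Proof.* The function $\Gamma_\pm(s^{-2})$ is holomorphic off $X$, so Cauchy's theorem gives independence of $\rho$. One $\rho$ serves for all nearby $\zeta$, which gives holomorphy. For small $\zeta$, move the contour to $|s|=2$ and integrate termwise. ∎

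### 4.2 Which frequencies the curve determines

The next lemma shows that an $\varepsilon$-accurate curve determines the frequencies of $Q$ up to nearly $L/\kappa_*$.

**Lemma 4 (Low frequencies).** *Assume (H) and fix $0<\tau<1/\kappa_*$. There are $C,\gamma>0$ such that, whenever $\|A_Q-A_{Q'}\|_Z\le\varepsilon<1$ and $\pi N\le\tau L$,*

$$
\|S_{Q,N}-S_{Q',N}\|_1\le CN\varepsilon^\gamma .
$$

*Proof.* Choose $\rho\in(0,1)$ so small that Lemma 2(1) applies and $\tau<1/\kappa_\rho$. Then choose $\delta>0$ so small that

$$
\gamma:=\rho/\kappa_\rho-\delta-\tau(\rho+2\delta)>0 .
$$

*Step 1: continuation of the curve.* With $\sigma=Q-Q'$, define

$$
\Psi(\zeta)=\int\frac\eta\zeta\,\Gamma_+\!\Big(\frac{\eta^2}{\zeta^2}\Big)\sigma(d\eta)=-iA_\sigma(i/\zeta).
$$

This function is holomorphic on the sphere minus $X$. It is bounded on compact subsets, uniformly in $\sigma$, and $|\Psi|\le\varepsilon$ on $\Pi$. Applying (1) with $V=1-U$ and $v=1-\delta$ gives $|\Psi|\le C\varepsilon^{U-\delta}$ on $\{U\ge\delta\}$. Hence

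$$
|\Psi|\le Ce^{-L(\rho/\kappa_\rho-\delta)}\quad\text{on }\partial X_\rho . \tag{3}
$$

*Step 2: an inversion formula.* Let $\Lambda=M_-\sin$, an entire function. Use (2) on $\partial X_\delta$, together with $|\sin w|\le|w|e^{|\operatorname{Im}w|}$, to get

$$
|\Lambda(w)|\le C|w|\,e^{|\operatorname{Im}w|+\delta|w|}. \tag{4}
$$

For $|\zeta|>1$ we have $\Psi(\zeta)=\sum_ja_jm_{2j+1}\zeta^{-2j-1}$. Integrating termwise on a large circle and then shrinking the contour gives

$$
\frac1{2\pi i}\oint_{\partial X_\rho}\Psi(\zeta)\Lambda(t\zeta)\frac{d\zeta}\zeta=\sum_{j\ge0}\frac{(-1)^jm_{2j+1}t^{2j+1}}{(2j+1)!}=\int\sin(t\eta)\,\sigma(d\eta).
$$

On the contour, $|\operatorname{Im}\zeta|\le\rho$ and $|\zeta|\le2$. So (3) and (4) give $|s_Q(t)-s_{Q'}(t)|\le Ce^{-\gamma L}$ for $0<t\le\tau L$, and at $t=0$ by continuity. Since $0\le q_k\le1$, the claim follows. ∎

The lower bound needs a dual statement, which limits the growth of linear combinations of the functions $g(z\,\cdot)$. For a finite real signed measure $\psi$ on $Z$, write

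$$
F_\psi(\zeta)=\int_Zg(\zeta z)\,\psi(dz).
$$

Put $U^*(\zeta)=\max_{0\le s\le1}U(s\zeta)$ and $\rho_0=1/(3\beta)$.

**Lemma 5 (Growth off the real axis).** *Assume (H) and fix $\delta>0$. There is a constant $C$ such that, for all $L\ge0$ and all $\psi$ with $\|\psi\|\le e^L$ and $|F_\psi|\le1$ on $X$,*

$$
|F_\psi|\le Ce^{L(U^*+3\delta)}\quad\text{on }X_{\rho_0}.
$$

*Proof.* Write $F=F_\psi$, and let

$$
H(\zeta)=\int_Z\frac{\zeta z}{1+\zeta^2z^2}\,\psi(dz).
$$

Both functions are odd and holomorphic on the strip $|\operatorname{Im}\zeta|<1/\beta$. Their Taylor series show that $H=M_-F$ and $F=M_+H$ there.

*Step 1: $H$ on $X$.* We have $|F|\le Ce^L$ on $X_{2\rho_0}$. Let $h$ solve the Dirichlet problem with values $0$ on $X$ and $1$ on $\partial X_{2\rho_0}$. The maximum principle gives $|F|\le Ce^{Lh}$. Since $h$ is continuous, $|F|\le Ce^{\delta L}$ on some $X_{\rho_1}$, with $\rho_1$ independent of $L$ and $\psi$. For $x\in X$ we have $xX_{\rho_1}\subset X_{\rho_1}$, so (2) gives $|H|\le Ce^{\delta L}$ on $X$.

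*Step 2: $H$ near $X$.* The function $H$ is holomorphic on the sphere minus $\Pi$, and is $O(e^L)$ on each compact subset. Choose $v<1$ with $1/v\le1+\delta$ and $X_{2\rho_0}\subset\{U\le v\}$. Then (1) with $V=U$ gives $|H|\le Ce^{L(U+2\delta)}$ on $X_{2\rho_0}$.

*Step 3: return to $F$.* The potential $U$ is even and uniformly continuous. So for small $\rho_2$, all $s\in X_{\rho_2}$ and $\zeta\in X_{\rho_0}$ satisfy $s\zeta\in X_{2\rho_0}$ and $U(s\zeta)\le U^*(\zeta)+\delta$. Now apply (2) to $F=M_+H$ on the contour $\partial X_{\rho_2}$. ∎

### 4.3 The sharp stability theorem

**Theorem 1 (Exact modulus of identification).** *Assume (G1) and (H).*

*(i) For every design interval $Z$,*

$$
\pi\bar\eta\,\kappa(0)\le\liminf_{\varepsilon\to0}\,\omega(\varepsilon)\log\frac1\varepsilon\le\limsup_{\varepsilon\to0}\,\omega(\varepsilon)\log\frac1\varepsilon\le\pi\bar\eta\,\kappa_* .
$$

*(ii) If $\bar\eta z_-\le r$, then*

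$$
\lim_{\varepsilon\to0}\,\omega(\varepsilon)\log\frac1\varepsilon=\pi\bar\eta\,\kappa_* .
$$

*Proof.* *Step 1: upper bound.* Take $\tau<1/\kappa_*$ and $N=\lfloor\tau L/\pi\rfloor$. Lemmas 1 and 4 give $\omega(\varepsilon)\le1/N+CN\varepsilon^\gamma$. Hence $\limsup L\,\omega(\varepsilon)\le\pi/\tau$. Let $\tau\uparrow1/\kappa_*$.

*Step 2: duality.* Fix $x_0\in(0,1)$ and put $\nu=\max_{0\le s\le1}s/\kappa(sx_0)$. We claim that

$$
\liminf_{\varepsilon\to0}L\,\omega(\varepsilon)\ge\pi/\nu. \tag{5}
$$

Suppose not. Then there are $\tau>\nu$, $\theta\in(0,1)$ and a sequence $\varepsilon\to0$ along which $\omega(\varepsilon)<(1-\theta)\pi/T$, where $T=\tau L$.

Let $f$ be the triangular wave with slopes $\pm1$ and $f(x_0+j\pi/T)=(-1)^j\pi/(2T)$ for $j\in\mathbb Z$. Since $f$ is 1-Lipschitz,

$$
\omega(\varepsilon)\ge\sup_{\sigma\in\mathcal Q-\mathcal Q}\ \inf_\psi\Big[\int(f-F_\psi)\,d\sigma+\varepsilon\|\psi\|\Big]=\inf_\psi\Big[\operatorname*{osc}_{[0,1]}(f-F_\psi)+\varepsilon\|\psi\|\Big],
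$$

where $\operatorname{osc}$ is maximum minus minimum. For the inequality, note that $\int F_\psi\,d\sigma=\int A_\sigma\,d\psi$. So the inner infimum equals $\int f\,d\sigma$ if $\|A_\sigma\|_Z\le\varepsilon$, and equals $-\infty$ otherwise.

The equality is the minimax theorem of Sion (1958). It applies because $\mathcal Q-\mathcal Q$ is convex and weak\* compact, and the bracket is continuous and affine in $\sigma$, and norm-continuous and convex in $\psi$.

For small $\varepsilon$ in our sequence we thus obtain $\psi$ with $\|\psi\|\le e^L$, and a real number $c_0$, such that $G=F_\psi+c_0$ satisfies

$$
|f-G|\le(1-\theta)\frac\pi{2T}\quad\text{on }[0,1]. \tag{6}
$$

Since $F_\psi(0)=0$, we have $|c_0|\le\pi/T$. By (6) and oddness, $|F_\psi|\le2\pi/T\le1$ on $X$. So Lemma 5 applies.

*Step 3: counting zeros.* Fix $\nu'\in(\nu,\tau)$. By Lemma 2(2), there is a positive $\rho<\min(x_0,1-x_0,\rho_0)$ such that $U^*(\zeta)\le\nu'|\operatorname{Im}\zeta|$ for $|\zeta-x_0|\le\rho$. The mean of $|\operatorname{Im}\zeta|$ over the boundary circle is $2\rho/\pi$. By (6), $|G(x_0)|\ge\theta\pi/(2T)$.

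Let $\zeta_k$ be the zeros of $G$ in this disc. For any fixed $\delta>0$, Jensen's formula and Lemma 5 give

$$
\sum_k\log\frac\rho{|\zeta_k-x_0|}\le L\Big(\frac{2\rho\nu'}\pi+3\delta\Big)+O(\log L). \tag{7}
$$

On the other hand, (6) forces $G$ to alternate in sign at the points $x_0+j\pi/T$ of $[0,1]$. Put $m=\lfloor\rho T/\pi\rfloor$. On each side of $x_0$ there are then $m$ distinct zeros, the $j$th within distance $j\pi/T$. So the left side of (7) is at least

$$
2\sum_{j=1}^m\log\frac mj=2m-O(\log m)=\frac{2\rho\tau}\pi L-O(\log L).
$$

If $3\delta<2\rho(\tau-\nu')/\pi$, this contradicts (7) for large $L$. This proves (5).

*Step 4: choice of $x_0$.* As $x_0\downarrow0$ we have $\nu\to1/\kappa(0)$, which completes (i). If $\alpha\le1$, then

$$
\frac{\kappa(x)^2}{x^2}=I^2\,\big[(1-x^2)(1+\alpha^2x^2)\big]\,\big[x^{-2}+\beta^2\big]
$$

is a product of positive decreasing functions on $(0,1)$. Hence $x/\kappa(x)$ increases, and $\nu=1/\kappa(x_0)$. Taking the supremum over $x_0$ in (5) proves (ii). ∎

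*Remark 1 (Evaluating the constant).* For $z_-=0$, the substitution $y=\beta^{-1}\sin\vartheta$ gives $I=\int_0^{\pi/2}(\beta^2+\sin^2\vartheta)^{-1/2}d\vartheta$. Maximizing $P$ gives

$$
\kappa_*=I\quad(\beta\le1),\qquad\kappa_*=\frac{1+\beta^2}{2\beta}\,I\quad(\beta\ge1). \tag{8}
$$

For $\beta\le1$ the maximum of $\kappa$ is at sensitivity zero. For $\beta>1$ it moves to sensitivity $\bar\eta\sqrt{(1-\beta^{-2})/2}$. As an example, $g=\tanh$, $\bar\eta=1$ and $Z=[0,\pi/2]$ give

$$
\pi\kappa_*=\pi\int_0^1\frac{dy}{\sqrt{1-y^4}}\approx4.119 .
$$

## 5 Estimation: the exact minimax risk

Let $\widetilde Q_n$ be a measurable minimizer of $\sum_i(Y_i-A_Q(z_i))^2$ over the compact set $\mathcal Q$. We first record two standard estimates.

**Lemma 6 (From samples to curves).** *Assume (G1) and (D), and either (H) or $\bar\eta z_+<r$.*

1. *With $\varepsilon_n=(\log n)^3/\sqrt n$, we have $\mathbb P(\|A_{\widetilde Q_n}-A_Q\|_Z>\varepsilon_n)=O((\log n)^{-3})$, uniformly over the model.*
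2. *If $n\delta_n^2\to0$, then $R_n\ge(\tfrac12-o(1))\,\omega(\delta_n)$. This part holds for every law $\lambda$ on $Z$.*

*Proof.* (1) The curves $A_Q$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $Z$, so their Chebyshev series converge geometrically. Take $d=\lceil C_0\log n\rceil$ with $C_0$ large. Then $\Delta=A_{\widetilde Q_n}-A_Q$ is within $1/n$ on $Z$ of a polynomial $p$ of degree less than $d$.

Let $\xi_i=Y_i-A_Q(z_i)$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Let $\xi^\circ$ be the orthogonal projection of $\xi$ onto the polynomials of degree less than $d$, evaluated at the $z_i$. Minimality of $\widetilde Q_n$ gives

$$
\|\Delta\|_n^2\le2\langle\xi,\Delta\rangle_n\le2\|\xi^\circ\|_n(\|\Delta\|_n+1/n)+2\|\xi\|_n/n .
$$

Since $\mathbb E\|\xi^\circ\|_n^2\le C_Y^2d/n$, we get $\mathbb E\|\Delta\|_n^2\le Cd/n$.

Split $Z$ into $4d^2$ equal cells. By Chebyshev's inequality, every cell contains at least $cn/d^2$ design points, except on an event of probability $O(d^4/n)$. Markov's polynomial inequality $\|p'\|_Z\le2d^2\|p\|_Z/|Z|$ shows that $|p|\ge\|p\|_Z/2$ throughout some cell. Off the exceptional event, therefore, $\|\Delta\|_Z\le Cd(\|\Delta\|_n+1/n)$. The probability in question is thus $O(d^3/(n\varepsilon_n^2)+d^4/n)$.

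(2) By compactness, some pair $Q,Q'$ attains $\omega(\delta_n)$. In both models let $Y$ take only the values $\pm C_Y$. The $\chi^2$ divergence for one observation is at most $\delta_n^2/(C_Y^2-\sup g^2)$. So the total variation distance $v_n$ between the two sample laws tends to $0$. By the triangle inequality, the two risks of any estimator sum to at least $(1-v_n)W_1(Q,Q')$. This is Le Cam's two-point bound. ∎

For least squares, Theorem 1 and Lemma 6 leave a factor of two between the upper and lower bounds. The following estimator removes it. In units with $\bar\eta=1$:

1. Form the Favard sum $S_{\widetilde Q_n,N}$ on $[0,1]$.
2. Clip its values to $[0,1]$.
3. Take the right-continuous nonincreasing rearrangement.

The result is the survival function on $[0,1)$ of a measure $\widehat Q_{n,N}\in\mathcal Q$. Improving a monotone estimate by rearrangement is an idea of Chernozhukov, Fernández-Val and Galichon (2009).

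**Theorem 2 (Exact minimax constant).** *Assume (G1), (H) and (D).*

*(i) For $0<\tau<1/\kappa_*$ and $N=\lfloor\tau\log n/(2\pi)\rfloor$, the maximal risk of $\widehat Q_{n,N}$ is at most $(\pi\bar\eta/\tau+o(1))/\log n$.*

*(ii) For every design interval, $R_n\asymp1/\log n$. If $\bar\eta z_-\le r$, then*

$$
\lim_{n\to\infty}R_n\log n=\pi\bar\eta\,\kappa_* .
$$

*In that case the estimator in (i) attains the limit when $\tau=\tau_n\uparrow1/\kappa_*$ slowly enough.*

*Proof.* (i) Clipping and monotone rearrangement are contractions of $L^1[0,1]$, and both fix $S_Q$. Hence Lemma 1 gives

$$
W_1(\widehat Q_{n,N},Q)\le\|S_{\widetilde Q_n,N}-S_Q\|_1\le\frac1{2N}+\|S_{\widetilde Q_n,N}-S_{Q,N}\|_1 .
$$

Fix $\tau'\in(\tau,1/\kappa_*)$. Since $\log(1/\varepsilon_n)\sim\frac12\log n$, we have $\pi N\le\tau'\log(1/\varepsilon_n)$ for large $n$. By Lemmas 4 and 6(1), the last term is at most $CN\varepsilon_n^\gamma$, outside an event of probability $O((\log n)^{-3})$. On that event the loss is at most $1$. So the risk is at most $1/(2N)+o(1/\log n)$.

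(ii) Letting $\tau\uparrow1/\kappa_*$ in (i) gives $\limsup R_n\log n\le\pi\kappa_*$. A diagonal choice of $\tau_n$ gives a single estimator with this bound. For the lower bound, take $\delta_n=1/(\sqrt n\log n)$ in Lemma 6(2). Since $\log(1/\delta_n)\sim\frac12\log n$,

$$
\liminf_{n\to\infty}R_n\log n\ge\liminf_{\varepsilon\to0}\,\omega(\varepsilon)\log(1/\varepsilon).
$$

Theorem 1 finishes the proof. ∎

**Corollary 2.1 (A floor for all bounded designs).** *Assume (G1) and (H), and allow any compactly supported $\lambda$ in (D). Then*

$$
\liminf_{n\to\infty}R_n\log n\ge\frac{\pi^2\bar\eta}4,
$$

*and no larger constant is valid for all such designs.*

*Proof.* The lower bound in Theorem 2 applies with $Z=[0,z_+]$ for every sufficiently large $z_+$. By (8), $\kappa_*\to\pi/4$ as $z_+\to\infty$. Uniform designs on $[0,z_+]$ approach this value, by Theorem 2. ∎

*Remark 2 (Novelty).* In [I], the regressor $z$ is signed magnitude multiplied by novelty, so novelty affects the problem only through $\lambda$. Under (D) it can lower the constant by widening the observed range. It cannot improve the rate or go below the floor. This answers the second part of open problem (4) in that model.

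## 6 General response functions: the boundary of identification

### 6.1 Local identification

We now drop (H). For a finite set $J$ of positive integers, let

$$
\Theta_J=\prod_{j\in J}\frac j{j+1},\qquad V_J=\operatorname{span}\{x^{2j+1}:j\in J\cup\{0\}\}.
$$

The next lemma is a form of the Müntz–Jackson theorem (von Golitschek, 1970; Newman, 1974). We prove the case we need, following their methods.

**Lemma 7 (Odd Müntz approximation).** *There are absolute constants $c,C>0$ such that:*

1. *Every 1-Lipschitz $f$ on $[0,1]$ with $f(0)=0$ is within uniform distance $C\Theta_J$ of $V_J$.*
2. *Some probability measures $Q,Q'$ on $[0,1]$ give equal integrals to all of $V_J$ and satisfy $W_1(Q,Q')\ge c\Theta_J$.*

*Proof.* Write $k_j=2j+1$ and $\Theta=\Theta_J$.

(1) By Hahn–Banach, it suffices to bound $\int f\,d\mu$ for measures $\mu$ of norm at most $1$ that annihilate $V_J$. The function $M(s)=\int x^s\,d\mu$ is holomorphic and bounded by $1$ on $\operatorname{Re}s>0$. It vanishes at $1$ and at $k_j$ for $j\in J$. Dividing by Blaschke factors gives, for $k=2l+1\ge3$,

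$$
|M(k)|\le\prod_{j\in J,\,j\ge l}\frac{k_j-k}{k_j+k}\le\prod_{j\in J,\,j\ge l}\Big(\frac j{j+1}\Big)^k\le(l\Theta)^k .
$$

The middle inequality is $\operatorname{artanh}(k/k_j)\ge k\operatorname{artanh}(1/k_j)$. The last uses $\prod_{1\le j<l}j/(j+1)=1/l$.

Extend $f$ to a bounded odd 1-Lipschitz function on $\mathbb R$. Let $\varphi$ be the probability density proportional to $(\sin(x/4)/x)^4$. Put $T=1/(e\Theta)$ and $p=f*T\varphi(T\,\cdot)$. Then $p$ is odd and entire of exponential type at most $T$. On $\mathbb R$ it satisfies $|f-p|\le C/T$ and $|p'|\le1$. Bernstein's inequality gives $|p^{(k)}(0)|\le T^{k-1}$, so

$$
\Big|\int p\,d\mu\Big|\le\sum_{k\ge3}\frac{T^{k-1}(k\Theta/2)^k}{k!}\le\frac1T\sum_{k\ge3}2^{-k}\le\frac1T .
$$

Hence $|\int f\,d\mu|\le C\Theta$.

(2) Put

$$
B(s)=\prod_{j\in J}\frac{k_j-s}{k_j+s},\qquad M(s)=\frac{s(s-1)}{(s+1)^4}B(s),\qquad\ell=\sum_{j\in J}\frac2{k_j}.
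$$

By partial fractions, $M$ is the Laplace transform of a real, exponentially decaying function $\phi$ on $(0,\infty)$. For real $y$ we have $|B(iy)|=1$ and

$$
\Big|\frac d{dy}\,e^{i\ell y}B(iy)\Big|=\sum_{j\in J}\frac{2y^2}{k_j(k_j^2+y^2)}\le|y|\sum_{j\in J}k_j^{-2}\le|y| .
$$

So $e^{i\ell y}M(iy)$ and its derivative are bounded in $L^2(\mathbb R)$, uniformly in $J$. Plancherel's theorem bounds $\int(1+(u-\ell)^2)\phi(u)^2du$. Cauchy–Schwarz then gives $\int|\phi|\le C$.

Let $\sigma$ be the image of $\phi(u)\,du$ under $x=e^{-u}$, so that $\int x^s\,d\sigma=M(s)$. It annihilates $V_J$ and the constants. Write $\sigma=a(Q-Q')$ with probability measures $Q,Q'$ and $0<a\le C$. The function $x^{1+i}$ is $\sqrt2$-Lipschitz, and $|B(1+i)|\ge\Theta$ factor by factor. Therefore

$$
\sqrt2\,a\,W_1(Q,Q')\ge|M(1+i)|\ge\sqrt2\,\Theta/25 . \qquad∎
$$

For $\bar\eta z_+<r$, define

$$
J(\varepsilon)=\{j\ge1:|b_j|(\bar\eta z_+)^{2j+1}\ge\varepsilon\},\qquad\Theta(\varepsilon)=\Theta_{J(\varepsilon)} .
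$$

**Theorem 3 (Every admissible response).** *Assume only (G1) and $\bar\eta z_+<r$. There are $c,C,\theta>0$ such that:*

*(i) For small $\varepsilon$, $\ c\,\Theta(\varepsilon^2)\le\omega(\varepsilon)\le C\,\Theta(\varepsilon^\theta)$.*

*(ii) Under (D), for large $n$, $\ c\,\Theta(n^{-2})\le R_n\le C\,\Theta(n^{-\theta/3})$.*

*Moreover:*

*(iii) The map $Q\mapsto A_Q|_Z$ is injective on $\mathcal Q$ if and only if $\sum_{j\ge1:\,b_j\ne0}1/j=\infty$.*

*Proof.* Fix $R\in(z_+,r)$. Then $|b_j|z_+^{2j+1}\le Cq^j$ with $q=(z_+/R)^2<1$. So all elements of $J(\varepsilon)$ are $O(L)$, and

$$
\Theta(\varepsilon)\ge c/L. \tag{9}
$$

(i) For the lower bound, take the pair from Lemma 7(2) with $J=J(\varepsilon^2)$. On $Z$ their curves differ by at most

$$
2\sum_j\min(\varepsilon^2,Cq^j)=O(\varepsilon^2L),
$$

which is below $\varepsilon$ for small $\varepsilon$.

For the upper bound, suppose $\|A_\sigma\|_Z\le\varepsilon$. The function $A_\sigma(z)=\sum_jb_jm_{2j+1}z^{2j+1}$ is uniformly bounded on $|z|\le R$. The two-constants theorem on this disc, slit along $Z$, gives $|A_\sigma|\le C\varepsilon^\gamma$ on $|z|=z_+$, for a fixed $\gamma>0$. With $J=J(\varepsilon^\theta)$, Cauchy's estimate yields

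$$
|m_{2j+1}|\le C\varepsilon^{\gamma-\theta}\qquad(j\in J\cup\{0\}).
$$

Let $f$ be 1-Lipschitz with $f(0)=0$, and take $p\in V_J$ from Lemma 7(1). Its degree $d$ is at most $C_1\theta L+C$, with $C_1$ independent of $\theta$. Being odd, $p$ is bounded by a constant on $[-1,1]$. Bernstein's growth bound gives $|p|\le C(1+\sqrt2)^d$ on the unit circle, so each coefficient is at most $C3^d$ in absolute value. Hence

$$
\Big|\int f\,d\sigma\Big|\le C\,\Theta(\varepsilon^\theta)+Cd\,3^d\varepsilon^{\gamma-\theta}.
$$

For small $\theta$ the last term is $O(\varepsilon^{\gamma/2})$, which (9) absorbs. Take the supremum over $f$.

(ii) For the lower bound, use Lemma 6(2) with $\delta_n=1/n$. For the upper bound, Lemma 6(1) shows that $\widetilde Q_n$ has risk at most $\omega(n^{-1/3})+O((\log n)^{-3})$. Now apply (i) and (9).

(iii) By compactness of $\mathcal Q$, injectivity is equivalent to $\omega(\varepsilon)\to0$. By (i), this is equivalent to $\prod_{j\ge1:\,b_j\ne0}j/(j+1)=0$. ∎

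*Remark 3 (The rate depends on the architecture).* For $g=\operatorname{erf}$ we have $|b_j|\asymp1/((2j+1)\,j!)$. So for small $\varepsilon$, $J(\varepsilon)$ is an initial segment of length asymptotic to $L/\log L$. Theorem 3 then gives $R_n\asymp\log\log n/\log n$. Thus $\tanh$ and $\operatorname{erf}$ both satisfy the hypotheses of [I, Theorem 5] but have different optimal rates.

### 6.2 Identification from the whole curve

**Proposition 1 (No condition on support or coefficients).** *Under (G1), the curve $A_Q$ on $(0,\infty)$ determines $Q$ among all probability measures on $[0,\infty)$. If $g$ extends to a bounded holomorphic function on a sector around $(0,\infty)$, as $\tanh$ does, then any nondegenerate interval of $z$ suffices.*

*Proof.* Since $g$ is bounded and concave on $[0,\infty)$, its derivative there is nonnegative, bounded and integrable, and $xg'(x)\le g(x)$. So for $z>0$ we may differentiate $A_Q$ under the integral. Fubini's theorem gives

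$$
\int_0^\infty A_Q'(z)z^{it}dz=G(it)\int_{(0,\infty)}\eta^{-it}Q(d\eta),\qquad G(s)=\int_0^\infty g'(x)x^sdx .
$$

The function $G$ is holomorphic on $-1<\operatorname{Re}s<0$ and continuous up to the imaginary axis, with $G(0)>0$. By Schwarz reflection it cannot vanish on a segment of that axis. Hence the last factor is determined for a dense set of $t$, and for all $t$ by continuity. Fourier uniqueness determines $Q$ on $(0,\infty)$, and total mass determines $Q(\{0\})$.

Under the sector condition, $A_Q$ is holomorphic on the sector, so any interval determines the whole curve. ∎

## 7 Discussion and open problems

**What the constants say.** Under (H) and $\alpha\le1$, the leading error depends on $g$ only through $r$, and on the design only through its endpoints. It does not depend on the noise bound or on the shape of the design density. To leading order, halving the worst-case error requires squaring the number of events. The $\sqrt n$ rate in Theorem 6 of [I] therefore rests on its parametric assumption.

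**Open problems.**

1. *Designs far from zero.* For $\alpha>1$, the function $x/\kappa(x)$ need not be monotone, and (5) may fall short of the upper bound. We do not know the exact constant in general there.
2. *Entire responses.* Theorem 3 gives the rate for $\operatorname{erf}$ but not its constant.
3. *Second-order terms.* We have not quantified the speed of convergence in Theorems 1 and 2. At a logarithmic rate, this matters for realistic samples.

## 8 Conclusion

For the canonical response $\tanh$, the identification theorem of [I] extends to noisy curves with an exact asymptotic modulus. On interval designs satisfying (D) and the condition (R3) of [I], the minimax risk is $(\pi\bar\eta\kappa_*+o(1))/\log n$, and rearranged Favard smoothing attains it. For other admissible responses, the Taylor coefficients decide whether $Q$ is locally identified and control how fast it can be recovered.

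## Appendix A. Verification of assumption (H)

**Lemma 8.** *The functions $\tanh x$, $\arctan x$ and $x/\sqrt{1+x^2}$ satisfy (G1) and (H).*

*Proof.* Condition (G1) follows by differentiation.

For $\tanh$ we have $r=\pi/2$ and $\tanh x=\sum_k2x/(x^2+k^2r^2)$, where $k$ runs over the positive odd integers. Thus

$$
\Gamma_+(w)=\frac2r\sum_{k\text{ odd}}\frac1{k^2-w},\qquad a_j=\frac2r\sum_{k\text{ odd}}k^{-2j-2}.
$$

Let $\mu$ be the Möbius function. The Euler product gives $a_j^{-1}=\frac r2\sum_{k\text{ odd}}\mu(k)k^{-2j-2}$, and so

$$
\Gamma_-(w)=\frac r2\sum_{k\text{ odd}}\frac{\mu(k)}{k^2-w}.
$$

Both sums converge locally uniformly off $[1,\infty)$.

For $\arctan$ we have $r=1$ and $a_j=1/(2j+1)$. So $\Gamma_+(w)=\int_0^1(1-wt^2)^{-1}dt$ and $\Gamma_-(w)=(1+w)/(1-w)^2$.

For $x/\sqrt{1+x^2}$ we have $r=1$ and $a_j=(\tfrac12)_j/j!$. So $\Gamma_+(w)=(1-w)^{-1/2}$ and $\Gamma_-(w)={}_2F_1(1,1;\tfrac12;w)$.

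All these functions are holomorphic off $[1,\infty)$. ∎

## References

- Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. H. Poincaré Probab. Statist.* 56.
- Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* 20.
- Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* 52.
- Chapman, A., Derby, C., Flammia, S. T., Hwang, Y., Klassen, J. and McCartney, C. (2026). Single-particle spectral estimation. arXiv:2610.02183.
- Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96.
- Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* 122.
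- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
- Favard, J. (1937). Sur les meilleurs procédés d'approximation de certaines classes de fonctions par des polynômes trigonométriques. *Bull. Sci. Math.* 61.
- Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). The random coefficients logit model is identified. *J. Econometrics* 166.
- von Golitschek, M. (1970). Erweiterung der Approximationssätze von Jackson im Sinne von Ch. Müntz II. *J. Approx. Theory* 3.
- [I] Ishbulatov, S. (2026). Reliability and identifiability in Persona-Trained Monte Carlo: variance decomposition, stability bounds, and the identifiability of heterogeneous news reaction. arXiv:2607.04627.
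- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Musco, C., Musco, C., Rosenblatt, L. and Singh, A. V. (2024). Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.
- Newman, D. J. (1974). A general Müntz–Jackson theorem. *Amer. J. Math.* 96.
- Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.
- Roueff, F. and Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* 33.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Slipantschuk, J., Herwig, A., Junge, O. and Koltai, P. (2026). From correlations to spectral measures: sharp Wasserstein bounds on the circle. arXiv:2612.02649.
- Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60.
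- Wang, Y., Gao, Z. and Yang, Y. (2026). Asymptotically optimal approximation and minimax recovery from noisy King kernel measurements. arXiv:2606.12455.
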